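\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{The Exact Computational Cost of Sparse Signal Recovery\\ via Linear Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much computation is needed to recover a sparse signal from dense Gaussian measurements when a linear sketch of the observation matrix may be precomputed. Consider a signal of length $n$ with $s=o(n)$ nonzero entries on average, $m$ measurements at a fixed signal-to-noise ratio, and a sketch with $l$ rows. We show that the number of stored entries that must be read to reach normalized mean squared error $\epsilon$ is
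\[
(C(\epsilon)+o(1))\,\frac{ns}{\ln((m+l)/s)},
\]
where $C(\epsilon)$ is given by an optimal stopping problem for Brownian motion. The lower bound holds for every sketching matrix chosen independently of the observation matrix and for every adaptive decoder, even with unlimited computation. An explicit algorithm attains the bound with the same number of arithmetic operations and $O(s\ln(n/s))$ measurements. Its entire run is cheaper than one gradient evaluation by a factor that can be of order $\ln^2 n$. The formula also shows that a sketch with fewer rows than the observation matrix cannot lower the optimal cost to leading order, whereas a much taller sketch can.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} signal processing systems must solve a long stream of compressed sensing problems \cite{donoho} with the same dense observation matrix. An example is grant-free wireless access, where a base station has to find the few active devices among a very large number in every frame \cite{liu}. Work that depends only on the matrix can be done in advance. What matters is the work that remains after an observation arrives.

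The usual solvers are ISTA (Iterative Shrinkage-Thresholding Algorithm) \cite{ista} and its deep unfolded variants \cite{lista}. Each iteration reads all $mn$ entries of the observation matrix $\bm A$. Tokumura, Nakai-Kasai, and Wadayama \cite{source} proposed to precompute a linear sketch $\bm{SA}$ \cite{woodruff} with $l<m$ rows and to return to $\bm A$ only periodically. Their algorithm, DU-PSISTA, empirically keeps a comparable accuracy with 68--75\% of the operations. They also note that the standard theory of sketching does not cover under-determined systems. Their work raises a basic question: \emph{over all sketching matrices and all algorithms, what is the best trade-off among sketch size, computation, and recovery accuracy?}

Known lower bounds for first-order methods \cite{cmw,mw} and linear solvers \cite{dem} count whole matrix-vector products, so they say nothing about costs below that of one product. Very fast decoders exist for specially designed matrices \cite{glps}, but they do not apply to a given dense matrix. For unstructured square matrices, Fuchs et al.\ \cite{fuchs} use a large precomputed sketch to evaluate a sparsifying transform to fixed accuracy in $O(ns\ln n)$ operations. The mailman algorithm \cite{mailman} saves a logarithmic factor in products with finite-alphabet matrices, and online orthogonal matching pursuit \cite{oomp} saves work by querying features adaptively. To our knowledge, the literature contains neither a decoder of cost $o(ns)$ for the Gaussian model nor a matching converse.

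In this paper, we answer the question, including the leading constant, for sublinear sparsity and fixed signal-to-noise ratio. The contributions are as follows:
\begin{itemize}
\item We prove a lower bound on the number of entries of $\bm A$ and $\bm{SA}$ that any decoder must read. It allows arbitrary adaptivity and arbitrary processing, and it uses no complexity assumption.
\item We propose SSD (Sequential Sketched Decoder), whose operation count matches this bound for every amplitude distribution with a finite second moment.
\item We obtain the exact value of sketching: the optimal cost is inversely proportional to $\ln((m+l)/s)$. The case $l=0$ gives the cost of Gaussian compressed sensing without preprocessing.
\end{itemize}

The algorithm combines ideas that are known separately. Estimating a correlation from the samples where one variable is extreme appears in \cite{hadar}, and with a tall random projection in \cite{pham}. Tabulating partial sums is the principle of \cite{mailman}. Discarding null coordinates early comes from sequential analysis \cite{wald} and adaptive sensing \cite{haupt,malloy}. The main difficulty is the converse. Lower bounds for adaptive sensing \cite{malloy,acd} assume fresh noise in each observation and a given sensing budget. Here all reads are coupled through one observation vector, and the value of a read grows as the signal is recovered.

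Section~\ref{sec:pre} defines the model and the stopping problem. Section~\ref{sec:method} describes the algorithm. Section~\ref{sec:analysis} states the main theorem and its consequences, Section~\ref{sec:num} evaluates the formula, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Observation Model}
We observe $\bm y=\bm{Ax}+\bm w\in\mathbb R^m$, where $\bm A$, $\bm x$, and $\bm w$ are independent. The entries of $\bm A\in\mathbb R^{m\times n}$ are i.i.d.\ $\mathcal N(0,1)$, and $\bm A_j$ is its $j$-th column. The signal and noise follow
\begin{equation}
x_j\overset{\text{i.i.d.}}{\sim}(1-p)\delta_0+p\mu,\qquad s=pn,\qquad \bm w\sim\mathcal N(\bm 0,\sigma^2\bm I),\qquad \sigma^2=\nu s .
\end{equation}
The amplitude distribution $\mu$ is fixed and satisfies $\mu(\{0\})=0$ and $\int a^2\mu(da)=1$. The inverse signal-to-noise ratio $\nu>0$ is also fixed. The choice $\mu=\mathcal N(0,1)$ gives Bernoulli-Gaussian signals, and $\mu=\delta_1$ models activity detection. Column $j$ is called \emph{null} if $x_j=0$. Accuracy is measured by the normalized mean squared error
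\[
\mathrm{NMSE}=\E\|\hat{\bm x}-\bm x\|^2/s .
\]
We write w.h.p.\ for ``with probability tending to one'' and use $o_P,O_P$ for orders in probability.

\subsection{Sketching and Cost}
A sketching matrix is any $\bm S\in\mathbb R^{l\times m}$ independent of $(\bm A,\bm x,\bm w)$. We allow both $l=0$ and $l>m$. Several sketches can be stacked into one. As in \cite{source}, the precomputation of $\bm{SA}$ is free. We put
\begin{equation}
L=m+l,\qquad \Lambda=\ln(L/s).
\end{equation}

\begin{definition}
A \emph{decoder of cost $N$} is a possibly randomized procedure that is given $\bm y$, $\bm S$, and the model parameters, reads at most $N$ entries of $\bm A$ and $\bm{SA}$, and outputs $\hat{\bm x}$. The position of each read, and the output, may be arbitrary measurable functions of everything seen so far.
\end{definition}

This class contains ISTA and DU-PSISTA with any period, any Gaussian or Count Sketch, and any parameters trained on independent data. For these methods, the number of multiplications is at least the cost.

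\subsection{Sequential Testing}
Under $\Pb_a$, let $B_t$ be a Brownian motion with drift $a$ and $B_0=0$. Stopping times may use independent randomness and may be infinite. We interpret stopping as discarding a column. The signal energy lost by a stopping time $\tau$, and the least loss for a given mean time spent on a null column, are
\begin{equation}\label{eq:D}
M(\tau)=\int a^2\,\Pb_a(\tau<\infty)\,\mu(da),\qquad D(t)=\inf\{M(\tau):\E_0\tau\le t\}.
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:scalar}. The second says that one nested family of tests nearly attains $D$ at many points at once.

\begin{lemma}\label{lem:D}
The function $D$ is convex, continuous, and strictly decreasing from $D(0)=1$ to $0$, and $2\le\int_0^\infty D(t)\,dt<10$. If $\mu=\delta_1$, then $D(t)=e^{-t/2}$.
\end{lemma}

\begin{lemma}\label{lem:rules}
Fix $a_0,h>0$, $\eta\in(0,1)$, and an integer $I\ge1$. There are $g>0$, $t_0\in g\mathbb N$, and stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_I$ of the sampled path $(B_0,B_g,B_{2g},\dots)$ such that, for $1\le i\le I$,
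\begin{equation}\label{eq:rules}
\E_0[\tau_i-\tau_{i-1}]\le(1+\eta)h,\qquad
\int a^2\,\Pb_a(\tau_i\le t_0)\,\mu(da)\le D(ih)+\eta,\qquad
\sum_{t\in g\mathbb N,\,t>t_0}e^{-a_0^2t/32}\le\eta .
\end{equation}
Moreover, if $\tau_i>t_0$, then $\tau_i=\zeta:=\min\{t\in g\mathbb N:t>t_0,\ |B_t|<a_0t/2\}$.
\end{lemma}

\section{Proposed Method}\label{sec:method}
SSD runs in $I$ stages. Each stage selects rows with large residuals, tests the columns sequentially on these rows, and subtracts the columns that it detects.

Fix $\eta\in(0,1/4)$ and $a_0>0$ with $\int_{|a|<a_0}a^2\mu(da)\le\eta$, and take the tests of Lemma~\ref{lem:rules}. Suppose that
\begin{equation}\label{eq:m}
m\ge\alpha s\ln(n/s),\qquad \alpha>2(1+\nu)/a_0^2 .
\end{equation}

\subsection{Choice of Sketching Matrix}
Let $\beta_q$ be the mean of the maximum of $q$ independent standard normal variables. This maximum has variance at most one, $\beta_q^2\le2\ln q$, and $\beta_q^2/(2\ln q)\to1$ as $q\to\infty$. We choose integers $q$ and $k$ as follows.
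\begin{itemize}
\item If $l\ge m$, let $q\ge2$ be a constant with $\beta_q^2\ge2(1-\eta)\ln q$, and let $k=\lfloor(1-\eta)\Lambda/\ln q\rfloor$.
\item If $l<m$, let $q=\lfloor e^{(1-\eta)\Lambda}\rfloor$ and $k=1$.
\end{itemize}
In both cases, for large $\Lambda$,
\begin{equation}\label{eq:qk}
q^k\le e^{(1-\eta)\Lambda},\qquad 2(1-3\eta)\Lambda\le k\beta_q^2\le2\Lambda .
\end{equation}

A \emph{group} consists of $q$ rows of $\bm A$, and a \emph{cell} consists of $k$ groups. All groups are disjoint. For each cell, the sketch stores the $q^k$ sums formed by taking one row from each of its groups. Thus $\bm S$ is a sparse $0$--$1$ matrix. When $k=1$, these sums are rows of $\bm A$ and no sketch is needed.

Let $t_{\max}$ be the first multiple of $g$ above $16a_0^{-2}\ln(\Lambda\ln(n/s))$. Each stage has its own \emph{pool} of
\[
J=(t_{\max}/g)\,\big\lceil2g(1+\nu)s/(k\beta_q^2)\big\rceil
\]
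cells. Appendix~\ref{app:upper} shows that the pools fit into $\bm A$ and that their sums fit into $l$ rows.

\subsection{Verification}
Choose $a_1<a_0$ and $\alpha'<\alpha$ with $\alpha'a_1^2>2(1+\nu)$. Reserve $m'=\lceil\alpha's\ln(n/s)\rceil$ rows outside the pools, and denote the corresponding data by $(\bm A',\bm y')$. To \emph{verify} column $j$ is to compute
\begin{equation}\label{eq:verify}
\tilde x_j=(1+\nu)s\,\frac{\langle\bm A'_j,\bm y'\rangle}{\|\bm y'\|^2},\qquad \bar x_j=\tilde x_j\,\mathbf 1\{|\tilde x_j|\ge a_1\}.
\end{equation}
This is expensive, so only the columns that survive until time $t_{\max}$ are verified.

\subsection{Sequential Sketched Decoder}
Algorithm~\ref{alg} gives the procedure. The decoder aborts and outputs $\bm 0$ if $\hat v>2(1+\nu)s$, if its budget would be exceeded, or if the final estimate has $\|\hat{\bm x}\|^2>9s$.

\begin{algorithm}[t]
\caption{SSD}\label{alg}
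\begin{algorithmic}
\REQUIRE $\bm y$, access to $\bm A$ and $\bm{SA}$, tests $\tau_1,\dots,\tau_I$
\ENSURE $\hat{\bm x}$
\STATE Set $\hat{\bm x}=\bm 0$, and $(t_j,B_j)=(0,0)$ for every column $j$
\FOR{$i=1$ to $I$}
\STATE On pool $i$, compute $\bm r=\bm y-\bm A\hat{\bm x}$ and the mean square $\hat v$ of its entries
\STATE In each group select the row with the largest residual; this selects one stored sum per cell
\STATE Divide the cells into consecutive blocks of $U=\lceil g\hat v/(k\beta_q^2)\rceil$ cells
\FOR{each unverified column $j$, starting from the first block}
\WHILE{$t_j<t_{\max}$ and $\tau_i$ has not stopped the path of column $j$}
\STATE Read column $j$ of the $U$ selected sums in the next block, and let $z$ be their total
\STATE $B_j\leftarrow B_j+\sqrt{g/(Uk)}\,z$, \ $t_j\leftarrow t_j+g$
\ENDWHILE
\STATE If $t_j=t_{\max}$, verify column $j$ and set $\hat x_j=\bar x_j$
\ENDFOR
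\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}
We count arithmetic operations and comparisons. The tests do not depend on $n$, and one decision of a test is counted as $O(1)$ operations.

The following informal count is made rigorous in Appendix~\ref{app:upper}. The path of column $j$ behaves like a Brownian motion with drift $x_j$. If the residual variance is $v$, one unit of its time costs about $v/(2\Lambda)$ reads and as many additions. After null columns have received time $t$ on average, the residual variance is about $s(\nu+D(t))$. The total cost up to time $t$ is therefore about $\frac{ns}{2\Lambda}\int_0^t(\nu+D(u))\,du$.

\section{Optimality Analysis}\label{sec:analysis}
We now show that no sketch and no decoder can improve on this count.

\begin{definition}
For $0<\epsilon<1$, the \emph{cost-distortion function} is
\begin{equation}\label{eq:C}
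C(\epsilon)=\frac12\int_0^{D^{-1}(\epsilon)}\big(\nu+D(t)\big)\,dt .
\end{equation}
\end{definition}

\begin{assumption}\label{ass}
As $n\to\infty$,
\[
s=o(n),\qquad m\le n,\qquad m=o(s^2),\qquad \Lambda\to\infty,\qquad \Lambda=o(s),\qquad \ln\Lambda=o(\ln(n/s)).
\]
\end{assumption}

For example, this holds if $s=n^\theta$ with $0<\theta<1$, $m$ is of order $s\ln n$, and $l$ is anywhere between zero and a fixed power of $n$.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] If $c<C(\epsilon)$, then every sequence of sketching matrices and decoders of cost at most $c\,ns/\Lambda$ has $\liminf\mathrm{NMSE}>\epsilon$.
\item[(b)] If $c>C(\epsilon)$, then there is $\alpha=\alpha(\mu,\nu,\epsilon,c)$ such that, for $m\ge\alpha s\ln(n/s)$, SSD with suitable parameters has $\limsup\mathrm{NMSE}<\epsilon$. Its cost and its operation count are both at most $c\,ns/\Lambda$. If $\mu$ is supported on $\{|a|\ge a_0\}$, then every $\alpha>2(1+\nu)/a_0^2$ is admissible.
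\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:lower} and part (b) in Appendix~\ref{app:upper}. Suppose that $m/(s\ln(n/s))\to\infty$, or that $m$ satisfies the last condition in (b). Then the minimum cost of accuracy $\epsilon$ is
\begin{equation}\label{eq:law}
N^\star=(C(\epsilon)+o(1))\,\frac{ns}{\ln((m+l)/s)} .
\end{equation}
We record three consequences, all under Assumption~\ref{ass}.

\begin{corollary}
In the setting of \eqref{eq:law}, a sketch with $l\le m$ changes the minimum cost only by a factor $1+o(1)$. Dividing the cost by a fixed factor $F>1$ takes $l=s(m/s)^{F+o(1)}$ rows. A decoder that evaluates the full gradient even once costs $\Omega(\Lambda\ln(n/s))$ times the minimum.
\end{corollary}
\begin{proof}
If $l\le m$, then $\Lambda=\ln(m/s)+O(1)$. A gain of $F$ means $\Lambda=(F+o(1))\ln(m/s)$. A full gradient reads $mn=\Omega(ns\ln(n/s))$ entries.
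\end{proof}

This does not conflict with the savings reported in \cite{source}, which are measured against unfolded ISTA and not against the optimal decoder.

\begin{corollary}\label{cor:binary}
For activity detection, $\mu=\delta_1$, with $m\ge\alpha s\ln(n/s)$ and $\alpha>2(1+\nu)$, the law \eqref{eq:law} holds with
\[
C(\epsilon)=1-\epsilon+\nu\ln(1/\epsilon).
\]
\end{corollary}
\begin{proof}
Substitute $D(t)=e^{-t/2}$ into \eqref{eq:C}, and take $a_0=1$.
\end{proof}

The value $2(1+\nu)s\ln(n/s)$ is also the threshold of approximate message passing in the sparse limit \cite{rxz}. In this case, SSD therefore needs no more measurements than message passing, to leading order.

\begin{corollary}
For every amplitude distribution, $1\le\lim_{\epsilon\to0}\lim_{\nu\to0}C(\epsilon)<5$.
\end{corollary}
\begin{proof}
The limit is $\frac12\int_0^\infty D(t)\,dt$, and Lemma~\ref{lem:D} applies.
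\end{proof}

Thus $5ns/\Lambda$ operations reach any prescribed accuracy once the signal-to-noise ratio and the ratio $m/(s\ln(n/s))$ are large enough.

\section{Numerical Examples}\label{sec:num}
Table~\ref{tab} evaluates Corollary~\ref{cor:binary}. At high signal-to-noise ratio, reducing the error from $10^{-1}$ to $10^{-3}$ raises the cost by only about 16\%, because each detected column makes later tests cheaper.

\begin{table}[t]
\centering
\caption{The constant $C(\epsilon)$ for activity detection}\label{tab}
\begin{tabular}{c|ccc}
\hline
$\nu\backslash\epsilon$ & $10^{-1}$ & $10^{-2}$ & $10^{-3}$\\ \hline
$0.01$ & 0.923 & 1.036 & 1.068\\
$0.1$ & 1.130 & 1.451 & 1.690\\
$1$ & 3.203 & 5.595 & 7.907\\ \hline
\end{tabular}
\end{table}

To see the effect of the sketch size, let $s=\sqrt n$ and $m=\alpha s\ln(n/s)$. One full gradient reads $(\alpha/2)ns\ln n$ entries. The minimum cost is asymptotic to $C(\epsilon)\,ns/\ln\ln n$ for every $l\le m$, and to $2C(\epsilon)\,ns/\ln n$ for $l=n$. These are values of the asymptotic formula, not simulation results. Convergence in $\Lambda$ may be slow.

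\section{Conclusions}\label{sec:conc}
We determined the trade-off among sketch size, computation, and accuracy in Gaussian sparse recovery. The optimum is attained by storing many sums of rows, choosing among them according to the residual, and testing each column sequentially.

The result concerns fixed accuracy and sublinear sparsity, so it does not directly predict the finite-size experiments of \cite{source}. The converse does not cover sketches that depend on $\bm A$ or that mix its columns. Positive noise cannot be dropped in general, since one noiseless row almost surely determines a binary signal. Whether the law extends to noiseless signals with continuous amplitudes remains open.

\appendices

\section{Proofs for the Stopping Problem}\label{app:scalar}
We use two identities of Wald. If $\E_0\tau<\infty$, then $\E_0B_\tau=0$ and $\E_0B_\tau^2=\E_0\tau$. Also, for an event $O$ determined at time $\tau$,
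\[
\Pb_a(O,\tau<\infty)=\E_0[e^{aB_\tau-a^2\tau/2};O].
\]

\begin{proof}[Proof of Lemma~\ref{lem:D}]
The function $D$ is nonincreasing, and it is convex by randomization. Jensen's inequality gives
\[
1\ge D(t)\ge\int a^2e^{-a^2t/2}\mu(da)>0 .
\]
Hence $D(0)=1$, $D$ is continuous also at zero, and $\int_0^\infty D\ge2$.

Let $Z$ be standard normal and define $z<1.2$ by $\Pb(|Z|>z)=1/4$. Observe consecutive intervals of lengths $2^{i-1}t$, $i\ge0$. Stop after the first interval whose increment, divided by the square root of its length, lies in $[-z,z]$. The mean time under $\Pb_0$ is $\sum_i2^{i-1}4^{-i}t=t$. A union bound and the substitution $u=a^22^{i-1}t$ give
\[
\int_0^\infty D(t)\,dt\le\sum_{i\ge0}2^{1-i}\int_0^\infty\Pb(|Z+\sqrt u|\le z)\,du\le4\,\E(z-Z)^2<10 .
\]
So $D$ tends to zero. Being positive and convex, it is strictly decreasing. For $\mu=\delta_1$, the first time $u$ with $B_u-u/2=-t/2$ has mean $t$ and attains the lower bound $e^{-t/2}$.
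\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
We first construct nested times with $\E_0\tau_i=ih$ and $M(\tau_i)\le D(ih)+i\eta/I$. Given $\tau_i$, choose $\tau$ with mean $(i+1)h$ and $M(\tau)\le D((i+1)h)+\eta/I$. The mean can be made exact because adding a constant does not change $M$. Put $t'=\E_0(\tau\wedge\tau_i)\le ih$. Replacing two stopping times by their minimum and maximum preserves the sum of their means and the sum of their losses. Therefore
\[
\E_0(\tau\vee\tau_i)-ih=(i+1)h-t',\qquad M(\tau\vee\tau_i)-M(\tau_i)\le D((i+1)h)-D(t')+\eta/I .
\]
Let $\tau_{i+1}=\tau\vee\tau_i$ with probability $h/((i+1)h-t')$, and $\tau_{i+1}=\tau_i$ otherwise. Its mean is $(i+1)h$. By convexity of $D$,
\[
M(\tau_{i+1})-M(\tau_i)\le D((i+1)h)-D(ih)+\eta/I,
\]
which completes the induction.

Now round every $\tau_i$ up to a multiple of $g=\eta h/2$. This keeps the order and the losses, and raises each mean increment by at most $g$. The Brownian bridges between grid points do not depend on $a$, so they can be simulated by independent randomness. Choose $t_0$ to satisfy the last inequality in \eqref{eq:rules}, and replace $\tau_i$ by $\zeta$ when $\tau_i>t_0$. Each increment grows by at most $\zeta-t_0-g$, whose mean under $\Pb_0$ is at most $g\sum_{t\in g\mathbb N,\,t>t_0}e^{-a_0^2t/8}\le g$.
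\end{proof}

\section{Proof of Theorem~\ref{thm}(a)}\label{app:lower}
We attach a Brownian clock to each column. We show that the budget limits the total clock time, weighted by the residual variance. We then show that the undetected energy is at least $sD(\bar t)-o_P(s)$ when the average clock time is $\bar t$. Symbols introduced here are local to this appendix.

\subsection{Gaussian Conditioning}
By averaging, we may fix $\bm S$ and the randomness of the decoder. Let $N\le c\,ns/\Lambda$ be its cost and put $K=\lceil s/\sqrt\Lambda\rceil$. Then
\begin{equation}\label{eq:K}
K=o(s),\qquad N/K=o(n),\qquad N/\sigma^2=o(n).
\end{equation}
Each read is the inner product of a column with one of $L$ fixed vectors. We describe a run by steps $i=1,\dots,i_*$.
\begin{itemize}
\item A read of column $j$ along a vector outside the subspace already revealed in that column is a \emph{probe step}. It reveals $z_i=\langle\bm u_i,\bm A_j\rangle$, where $\bm u_i$ is the new Gram--Schmidt unit vector. Other reads reveal nothing and are skipped.
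\item The $K$-th probe of a column is followed by an \emph{opening step}, which reveals the rest of that column. The column is then \emph{open}. At most $N/K$ columns are opened.
\item Idle steps pad the run to the fixed length $i_*=N+n$.
\end{itemize}
We set $\bm u_i=\bm 0$ and $z_i=0$ except at probe steps. The history $H_i$ consists of $\bm y$ and everything revealed by step $i$. It determines the next step, and $H_{i_*}$ determines $\hat{\bm x}$.

Let $\bm P_{j,i}$ be the projection onto the subspace revealed in column $j$ after step $i$. Define
\begin{equation}
\bm\Sigma_i=\sigma^2\bm I+\sum_jx_j^2(\bm I-\bm P_{j,i}),\quad
\bm r_i=\bm y-\sum_jx_j\bm P_{j,i}\bm A_j,\quad
\bm\rho_i=\bm\Sigma_i^{-1}\bm r_i,\quad
v_i=\sigma^2+\sum_{j\text{ not open}}x_j^2 .
\end{equation}
Then $\sigma^2\bm I\preceq\bm\Sigma_i\preceq v_i\bm I$. Given $\bm x$, each step reveals linear functionals of the Gaussian pair $(\bm A,\bm w)$ that are chosen from the past. We may therefore condition as if these functionals were fixed, as in \cite{bm}. This gives two facts.

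First, the likelihood of $\bm x$ given $H_i$ is the $\mathcal N(\bm 0,\bm\Sigma_i)$ density at $\bm r_i$, up to a factor that does not depend on $\bm x$.

Second, with $\mathcal G_i=\sigma(\bm x,H_i)$,
\begin{equation}\label{eq:post}
\bm w/\sigma^2\mid\mathcal G_i\ \sim\ \mathcal N(\bm\rho_i,\ \sigma^{-2}\bm I-\bm\Sigma_i^{-1}).
\end{equation}
Thus $\bm\rho_i$ is a martingale with conditionally Gaussian increments. Their covariances $\bm\Gamma_i=\bm\Sigma_i^{-1}-\bm\Sigma_{i-1}^{-1}$ are $\mathcal G_{i-1}$-measurable, and $\sum_i\bm\Gamma_i\preceq\sigma^{-2}\bm I$. At a probe of a null column, $z_i$ is conditionally standard normal and $\bm\rho_i=\bm\rho_{i-1}$.

The clocks and paths are
\begin{equation}
\theta_i=\langle\bm u_i,\bm\rho_{i-1}\rangle,\qquad
t_{j,i}=\sum_{i'\le i\text{ on }j}\theta_{i'}^2,\qquad
B_{j,i}=\sum_{i'\le i\text{ on }j}\theta_{i'}z_{i'},\qquad
\bar t_i=\frac1n\sum_jt_{j,i},
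\end{equation}
where ``on $j$'' restricts the sum to the probes of column $j$. Let $\mathcal N_i$ be the set of null columns that are not open after step $i$.

We have $\|\bm x\|^2/s\to1$ in $L^1$, and $\|\bm x\|_0\le2s$ w.h.p. In Lemmas~\ref{lem:iso}--\ref{lem:insert} we condition on a signal with $\|\bm x\|^2=(1+o(1))s$ and $\|\bm x\|_0\le2s$. The estimates are uniform over such signals.

\subsection{The Clock Time That a Budget Can Buy}

\begin{lemma}\label{lem:iso}
After adding independent randomness to the filtration, there is a standard Brownian motion $\bm W$ in $\mathbb R^m$ with the following properties. Its increments after time $1/v_i$ are independent of $\mathcal G_i$. The process $\bm\Delta_i=\bm\rho_i-\bm W(1/v_i)$ is a martingale, and $\E\|\bm\Delta_{i_*}\|^2=O(K/s)$.
\end{lemma}
\begin{proof}
Write $\bm\rho_i-\bm\rho_{i-1}=\bm\Gamma_i^{1/2}\bm\xi_i$, where $\bm\xi_i$ is standard normal and independent of the past. On the kernel of $\bm\Gamma_i$ we use fresh randomness. Put $\gamma_i=1/v_i-1/v_{i-1}$, which is $\mathcal G_{i-1}$-measurable. Set $\bm W(1/v_0)=\bm\rho_0\sim\mathcal N(\bm 0,\bm I/v_0)$, and give $\bm W$ the increment $\sqrt{\gamma_i}\,\bm\xi_i$ on $[1/v_{i-1},1/v_i]$. Fill in these intervals and $[0,1/v_0]$ with independent bridges, and continue independently after the last one. This defines a Brownian motion, $\bm\Delta_i$ is a martingale, and
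\[
\E\|\bm\Delta_{i_*}\|^2=\E\sum_i\|\bm\Gamma_i^{1/2}-\sqrt{\gamma_i}\bm I\|_F^2\le\E\sum_i\|\bm\Gamma_i-\gamma_i\bm I\|_*,
\]
where $\|\cdot\|_*$ is the nuclear norm.

We have $\gamma_i=0$ unless step $i$ opens a column $j$. In that case $\bm\Gamma_i$ differs by a matrix of rank at most $K$ from
\[
\bm\Sigma_i^{-1}-(\bm\Sigma_i+x_j^2\bm I)^{-1}\succeq\gamma_i\bm I,
\]
where the inequality uses $\bm\Sigma_i\preceq v_i\bm I$. So at every step $\bm\Gamma_i-\gamma_i\bm I$ has at most $K$ negative eigenvalues, each at least $-\gamma_i$. Its nuclear norm is therefore at most its trace plus $2K\gamma_i$. Summing over $i$ gives at most
\[
\tr(\bm\Sigma_{i_*}^{-1}-\bm I/v_{i_*})+\frac{2K}{\sigma^2}\le\frac{K\|\bm x\|^2}{\sigma^4}+\frac{2K}{\sigma^2}=O(K/s),
\]
because $v_i\bm I-\bm\Sigma_i=\sum_{j\text{ not open}}x_j^2\bm P_{j,i}$ has trace at most $K\|\bm x\|^2$.
\end{proof}

\begin{lemma}\label{lem:energy}
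We have $\sum_iv_i\theta_i^2\le(2c+o_P(1))ns$. In particular, $\bar t_{i_*}\le t^*:=2c/\nu+1$ w.h.p.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1)$. Round $1/v_i$ up to a number $\omega_i$ of the form $\sigma^{-2}(1+\eta)^{-r}$ with integer $r\ge0$. These labels are nondecreasing in $i$, and they lie in a fixed set whose size $G$ does not depend on $n$. At a probe step $v_i=v_{i-1}$, and
\[
\theta_i=\langle\bm u_i,\bm W(\omega_i)\rangle+\langle\bm u_i,\bm\Delta_{i-1}\rangle-\langle\bm u_i,\bm W(\omega_i)-\bm W(1/v_{i-1})\rangle .
\]
The squares of the third terms have total mean at most $N/\sigma^2=o(n)$. For the second terms, conditional Jensen's inequality and Bessel's inequality in each column give
\[
\E\sum_i\langle\bm u_i,\bm\Delta_{i-1}\rangle^2\le\E\sum_i\langle\bm u_i,\bm\Delta_{i_*}\rangle^2\le n\,\E\|\bm\Delta_{i_*}\|^2=o(n).
\]
Since $v_i=O(s)$, both are negligible by the triangle inequality in $\ell_2$.

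For the first terms, consider a column with $k\le K$ probes. Let $\bm\Pi_\omega$ project onto the span of its vectors $\bm u_i$ with label $\omega$. Then
\[
X_j:=\sum_{i\text{ on }j}\frac{\langle\bm u_i,\bm W(\omega_i)\rangle^2}{\omega_i}=\sum_\omega\frac{\|\bm\Pi_\omega\bm W(\omega)\|^2}{\omega}.
\]
Because the labels are monotone, these mutually orthogonal projections are determined by the \emph{set} of $k$ rows that were probed and their labels. There are at most $(eGL/k)^k$ possibilities. For each fixed possibility the last sum is $\chi^2_k$, and
\[
\Pb(\chi_k^2\ge z)\le\eta^{-k/2}e^{-(1-\eta)z/2}.
\]
By a union bound, with probability at least $1-K/s^2$, every possibility with $1\le k\le K$ has a sum of at most
\[
\frac2{1-\eta}\Big(k\ln\frac{eGL}{k\sqrt\eta}+2\ln s\Big)=\frac2{1-\eta}\big(k\Lambda+o(s)\big).
\]
The $o(s)$ term is uniform because $k\le K=o(s)$. Hence $\sum_jX_j\le2(N\Lambda+o(ns))/(1-\eta)$ w.h.p. Finally, $v_i\le(1+\eta)/\omega_i$, and $\eta$ is arbitrary. The second claim follows from $v_i\ge\nu s$.
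\end{proof}

\subsection{The Null Columns}
For $R\ge1$, put
\[
\varphi_R(t,b)=\int_{|a|\le R}a^2\min\{e^{ab-a^2t/2},R\}\,\mu(da).
\]
This function takes values in $[0,R]$ and is $R^2$-Lipschitz in $b$.

\begin{lemma}\label{lem:null}
For each $\eta>0$ there is $R$ such that, w.h.p., for all $i$,
\[
\frac1n\sum_{j\in\mathcal N_i}\varphi_R(t_{j,i},B_{j,i})\ge D(\bar t_i)-\eta .
\]
\end{lemma}
\begin{proof}
We first find $R$ such that every integrable stopping time satisfies
\begin{equation}\label{eq:trunc}
\E_0\varphi_R(\tau,B_\tau)\ge D(\E_0\tau)-\eta/3 .
\end{equation}
Let $t=\E_0\tau$, $b\ge1$, and $R=e^{b^2}$. The event $|B_\tau|>b$ has $\Pb_0$-probability at most $t/b^2$. On this event, continue with a fresh test of mean at most $b$ and loss at most $2D(b)$. The combined test has mean at most $t(1+1/b)$. By the likelihood ratio identity,
\[
D\big(t(1+1/b)\big)\le\E_0\varphi_R(\tau,B_\tau)+\int_{|a|>b}a^2\mu(da)+2D(b).
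\]
Convexity gives $D(t)-D(t(1+1/b))\le(D(0)-D(t))/b\le1/b$. A large $b$ now proves \eqref{eq:trunc}, uniformly in $\tau$.

For $\lambda>0$, let
\[
V(t,b)=\inf_\tau\E_0[\varphi_R(t+\tau,b+B_\tau)+\lambda\tau],
\]
where the infimum is over integrable stopping times. Then $0\le V\le\varphi_R$, and $V$ is $R^2$-Lipschitz in $b$. One admissible strategy is to wait for time $\theta^2$ and then stop nearly optimally. Hence, for standard normal $Z$,
\[
\E V(t+\theta^2,b+\theta Z)+\lambda\theta^2\ge V(t,b).
\]
It follows that $\sum_{j\text{ null}}[V(t_{j,i},B_{j,i})+\lambda t_{j,i}]$ is a submartingale. Its $i$-th increment has conditional variance at most $R^4\theta_i^2$. Stop it just before $\bar t_i$ would exceed $t^*$. By Doob's inequality for its martingale part and Lemma~\ref{lem:energy}, it never falls more than $O_P(\sqrt n)$ below its initial value. With \eqref{eq:trunc}, this gives, uniformly in $i$,
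\[
\frac1n\sum_{j\text{ null}}\varphi_R(t_{j,i},B_{j,i})\ge\inf_{t\ge0}\{D(t)+\lambda t\}-\lambda\bar t_i-\eta/3-o_P(1).
\]
By Lemma~\ref{lem:D}, the maximum of finitely many supporting lines with negative slopes approximates $D$ within $\eta/3$ on $[0,t^*]$. Apply the bound to each of these slopes. Removing the open columns changes the left side by at most $RN/(Kn)=o(1)$.
\end{proof}

\subsection{Inserting One Nonzero Entry}
Let $T\le i_*$ be a stopping time and $j\in\mathcal N_T$. Denote by $\mathcal L_j(a)$ the likelihood ratio of $\bm x+a\bm e_j$ to $\bm x$ given $H_T$. Denote by $\bm\rho_T^{j,a}$ the vector $\bm\rho_T$ computed from $\bm x+a\bm e_j$ and the same history.

\begin{lemma}\label{lem:insert}
For each $\eta>0$ there is $R$ such that, for every fixed $\delta>0$ and every sequence of stopping times $T$, w.h.p.,
\[
\Psi:=\frac1n\sum_{j\in\mathcal N_T}\int a^2\min\{\mathcal L_j(a),R\}\,\mathbf 1\{\|\bm\rho_T^{j,a}-\bm\rho_T\|\le\delta\}\,\mu(da)\ \ge\ D(\bar t_T)-\eta .
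\]
\end{lemma}
\begin{proof}
Fix $a$ and a null column $j$. The process $\bm b_i=\sum_{i'\le i\text{ on }j}z_{i'}\bm u_{i'}$ is a martingale with $\E\|\bm b_{i_*}\|^2\le K$. Work on the event $j\in\mathcal N_T$ and drop the indices $j,T$, so that $\bm b=\bm P\bm A_j$.

The insertion changes $\bm\Sigma$ to $\bm\Sigma'=\bm\Sigma+a^2(\bm I-\bm P)$. It changes $\bm r=\bm\Sigma\bm\rho$ to $\bm r-a\bm b=\bm\Sigma'\bm\rho-\bm f$, where $\bm f=a\bm b+a^2(\bm I-\bm P)\bm\rho$. Expand the two Gaussian densities and use $\ln\det(\bm\Sigma'\bm\Sigma^{-1})\le a^2\tr\bm\Sigma^{-1}$. This yields
\begin{equation}\label{eq:LR}
\ln\mathcal L_j(a)\ge a\langle\bm b,\bm\rho\rangle-\frac{a^2}2\|\bm P\bm\rho\|^2+\frac{a^2}2\big(\|\bm\rho\|^2-\tr\bm\Sigma^{-1}\big)-\frac{\|\bm f\|^2}{2\sigma^2},
\qquad \|\bm\rho^{j,a}-\bm\rho\|\le\frac{\|\bm f\|}{\sigma^2}.
\end{equation}
We estimate the four terms in order.
\begin{enumerate}
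\item Probes of column $j$ leave $\bm\rho_i$ unchanged, so
\[
\langle\bm b_T,\bm\rho_T\rangle-B_{j,T}=\sum_{i\le T}\langle\bm b_{i-1},\bm\rho_i-\bm\rho_{i-1}\rangle .
\]
By conditional Jensen's inequality, the second moment of this sum is at most
\[
\E\sum_i\bm b_{i-1}^\tp\bm\Gamma_i\bm b_{i-1}\le\E\sum_i\bm b_{i_*}^\tp\bm\Gamma_i\bm b_{i_*}\le K/\sigma^2\to0 .
\]
\item We have $(\|\bm P\bm\rho_T\|-\sqrt{t_{j,T}})^2\le\sum_{i\le T\text{ on }j}\langle\bm u_i,\bm\rho_T-\bm\rho_{i-1}\rangle^2$. The right side has mean at most $K/\sigma^2\to0$.
\item By \eqref{eq:post}, $\|\bm\rho_T\|^2-\tr\bm\Sigma_T^{-1}=\E[\|\bm w/\sigma^2\|^2\mid\mathcal G_T]-m/\sigma^2$. This has mean zero and variance at most $2m/\sigma^4\to0$.
\item Since $\E\|\bm\rho_T\|^2\le m/\sigma^2$, we have $\|\bm f\|^2/\sigma^2=O_P(K/s+m/s^2)=o_P(1)$.
\end{enumerate}
These estimates are uniform in $j$. For a uniformly random $j$, Lemma~\ref{lem:energy} gives $t_{j,T}=O_P(1)$. Thus, on $j\in\mathcal N_T$,
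\[
\ln\mathcal L_j(a)\ge aB_{j,T}-a^2t_{j,T}/2-o_P(1),\qquad \|\bm\rho_T^{j,a}-\bm\rho_T\|=o_P(1).
\]
Dominated convergence, averaged over $j$ and integrated over $|a|\le R$, gives
\[
\Psi\ge\frac1n\sum_{j\in\mathcal N_T}\varphi_R(t_{j,T},B_{j,T})-o_P(1).
\]
Now apply Lemma~\ref{lem:null} with $\eta/2$.
\end{proof}

From here on we also average over $\bm x$. Suppose that $\{T=i\}$ is determined by $H_i$ and the amplitudes of the columns open after step $i$. For a fixed history, changing the amplitude of a column that is not open at $T$ then leaves $T$ unchanged. The product prior gives, for every nonnegative $F$,
\begin{equation}\label{eq:mecke}
\E[F(\bm x,H_T);\,x_j\ne0,\ j\text{ not open at }T]
=\frac p{1-p}\,\E\Big[\int F(\bm x+a\bm e_j,H_T)\,\mathcal L_j(a)\,\mu(da);\,j\in\mathcal N_T\Big].
\end{equation}
This is a finite analogue of the Mecke formula for point processes.

\begin{lemma}\label{lem:res}
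Uniformly in $i$, we have $v_i/s\ge\nu+D(\bar t_i)-o_P(1)$.
\end{lemma}
\begin{proof}
Let $d_i=1-s^{-1}\sum_{j\text{ open after step }i}x_j^2$, so that $v_i/s=\nu+d_i+o_P(1)$ uniformly in $i$. Fix $d\in[0,1]$ and $\eta>0$. Put
\[
T=\min\{i:d_i\le d\}\wedge i_*,\qquad \mathcal E=\{d_T\le d\}.
\]
We claim that
\begin{equation}\label{eq:level}
\Pb\big(\mathcal E,\ D(\bar t_T)\ge d+4\eta\big)\to0 .
\end{equation}

Let $\bm Q=n^{-1}\sum_{i\le T}\bm u_i\bm u_i^\tp\preceq\bm I$. As in item 2) above, $\E(\|\bm Q^{1/2}\bm\rho_T\|-\sqrt{\bar t_T})^2\le N/(n\sigma^2)\to0$. The map $z\mapsto D(z^2)$ is uniformly continuous, so $D(\bm\rho_T^\tp\bm Q\bm\rho_T)=D(\bar t_T)+o_P(1)$. Define
\[
\psi=\chi\big(D(\bm\rho_T^\tp\bm Q\bm\rho_T)\big),
\]
where $\chi$ is zero below $d+2\eta$, one above $d+3\eta$, and linear between them. For any $\eta'>0$ there is $\delta>0$ such that moving $\bm\rho_T$ by at most $\delta$ changes $\psi$ by at most $\eta'$.

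Apply \eqref{eq:mecke} to $F=x_j^2\psi\mathbf 1_{\mathcal E}$ and sum over $j$. The insertion changes neither $\mathcal E$ nor $\bm Q$, and $\Psi\le R$. Hence
\[
\frac1s\,\E\Big[\psi\mathbf 1_{\mathcal E}\sum_{j\text{ not open at }T}x_j^2\Big]\ge\E[\psi\mathbf 1_{\mathcal E}\Psi]-\eta'R\ge(d+\eta)\,\E[\psi\mathbf 1_{\mathcal E}]-\eta'R-o(1).
\]
The last step uses Lemma~\ref{lem:insert} and the definition of $\chi$. By the definition of $\mathcal E$, the left side is at most $d\,\E[\psi\mathbf 1_{\mathcal E}]+o(1)$. Since $R$ does not depend on $\eta'$, we obtain $\E[\psi\mathbf 1_{\mathcal E}]\to0$. This proves \eqref{eq:level}.

Take $1/\eta$ to be an integer and apply \eqref{eq:level} to all $d\in\{0,\eta,\dots,1\}$. For any step $i$, let $d$ be the smallest of these levels with $d\ge d_i$. Its stopping time satisfies $T\le i$, and its event $\mathcal E$ holds. So, w.h.p., for all $i$,
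\[
D(\bar t_i)\le D(\bar t_T)\le\max\{d_i,0\}+5\eta .
\]
Since $\min_id_i\ge-o_P(1)$ and $\eta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Completion of the Proof}
By Doob's inequality,
\[
\max_i(\bar t_i-\bar t_{i-1})\le\max_i\|\bm\rho_i\|^2/n=O_P\big(m/(n\sigma^2)\big)=o_P(1).
\]
Lemmas~\ref{lem:energy} and~\ref{lem:res} therefore give
\[
2c+o_P(1)\ge\sum_i\big(\nu+D(\bar t_i)\big)(\bar t_i-\bar t_{i-1})\ge\int_0^{\bar t_{i_*}}(\nu+D(t))\,dt-o_P(1).
\]
Thus $\bar t_{i_*}\le t_c+o_P(1)$, where $t_c$ solves $\int_0^{t_c}(\nu+D(t))\,dt=2c$.

Finally, apply \eqref{eq:mecke} with $T=i_*$ and $F=(x_j-\hat x_j)^2$, and add the error on null columns. We get
\[
\E(x_j-\hat x_j)^2\ge\E\Big[\hat x_j^2+p\int(a-\hat x_j)^2\min\{\mathcal L_j(a),R\}\,\mu(da);\ j\in\mathcal N_{i_*}\Big].
\]
Expand the square and use $\int|a|\mu(da)\le1$ and $\hat x_j^2-2pR|\hat x_j|\ge-p^2R^2$. Summing over $j$ and applying Lemma~\ref{lem:insert},
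\[
\mathrm{NMSE}\ge\E\Psi-pR^2\ge D(t_c)-\eta-o(1).
\]
Here $\eta$ is arbitrary, and $c<C(\epsilon)$ implies $D(t_c)>\epsilon$. This proves part (a). \hfill$\square$

\section{Proof of Theorem~\ref{thm}(b)}\label{app:upper}
Choose $t>D^{-1}(\epsilon)$ with $\frac12\int_0^t(\nu+D(u))\,du<c$, and put $h=t/I$. The constants $I$ and $\eta$ are fixed at the end. We first analyze the algorithm without its budget limit.

\subsection{Sizes}
By \eqref{eq:m}, $\Lambda\ge\ln\ln(n/s)-O(1)$. Hence $t_{\max}=O(\Lambda)$, and \eqref{eq:qk} gives $J=O(st_{\max}/\Lambda)=O(s)$. Assumption~\ref{ass} also gives $t_{\max}=o(\ln(n/s))$ and $s\ln(n/s)=o(n/\Lambda)$.

If $l\ge m$, the pools use $IJkq=O(st_{\max})$ rows of $\bm A$. Their sums use $IJq^k=O(Le^{-\eta\Lambda})=o(l)$ rows of the sketch. If $l<m$, the pools use $IJq=O(me^{-\eta\Lambda})$ rows of $\bm A$. In both cases the number of pool rows is $o(m)$ and also $o(n/\Lambda)$. In particular, the pools fit beside the verification rows.

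\subsection{Verification}
Define $\tilde x_j$ and $\bar x_j$ by \eqref{eq:verify} for all $j$, whether or not they are computed. Given $\bm x$ and $\bm y'$, the variable $\tilde x_j$ is Gaussian. Its mean is $x_j(1+\nu)s/(\sigma^2+\|\bm x\|^2)$, and its variance is at most
\[
\varsigma^2=\frac{(1+\nu)^2s^2}{\|\bm y'\|^2}=\frac{1+\nu+o_P(1)}{\alpha'\ln(n/s)} .
\]
So $\sum_{j:x_j\ne0}(\tilde x_j-x_j)^2=o_P(s)$. For a null column, the conditional mean of $\bar x_j^2$ is $O(e^{-a_1^2/(2\varsigma^2)})=o_P(s/n)$, because $\alpha'a_1^2>2(1+\nu)$. If $|x_j|\ge a_0$ and $\bar x_j=0$, then $|x_j|\le|\tilde x_j-x_j|\,a_0/(a_0-a_1)$.

Consequently, simultaneously for every set of verified columns,
\begin{equation}\label{eq:err}
\|\bm x-\hat{\bm x}\|^2\le\sum_{j:\ j\text{ unverified or }|x_j|<a_0}x_j^2+o_P(s),\qquad \|\hat{\bm x}\|_0\le(1+o_P(1))s .
\end{equation}

\subsection{The Paths}
At the start of a stage, put $\bm d=\bm x-\hat{\bm x}$ and $v=\sigma^2+\|\bm d\|^2$. The pool is fresh, so its residuals $r_\iota$ are i.i.d.\ $\mathcal N(0,v)$. Hence $\hat v/v\to1$ in probability. By \eqref{eq:err}, w.h.p.\ the test on $\hat v$ causes no abort.

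Given $\bm x$, the past, and the residuals, the rows of the pool are independent with laws $\mathcal N(r_\iota\bm d/v,\ \bm I-\bm d\bm d^\tp/v)$. The vectors of path increments from different blocks $b$ are therefore conditionally independent, with laws
\begin{equation}\label{eq:block}
\mathcal N\big(g_b\bm d,\ g(\bm I-\bm d\bm d^\tp/v)\big),\qquad g_b=\sqrt{\frac g{Uk}}\ \sum_{\iota\text{ selected in block }b}\frac{r_\iota}v .
\end{equation}
The selected residuals are i.i.d.\ with mean $\beta_q\sqrt v$ and variance at most $v$. Also $U\to\infty$ in probability, since $\Lambda=o(s)$, and $Uk\beta_q^2=(1+o_P(1))gv$. Doob's inequality for the backward martingale of sample means gives
\begin{equation}\label{eq:drift}
\max_b\Big|\frac{g_1+\dots+g_b}{bg}-1\Big|=o_P(1).
\end{equation}

An unverified null column has $d_j=0$. By \eqref{eq:block}, the paths of the null columns are thus independent and have exactly the law $\Pb_0$ on the grid. By \eqref{eq:rules} and the law of large numbers, they use at most $(1+\eta+o_P(1))nh/g$ blocks in each stage. The expected number of them that reach $t_{\max}$ is at most
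\begin{equation}\label{eq:false}
ne^{-a_0^2(t_{\max}-g)/8}=O\big(n/(\Lambda\ln(n/s))^2\big).
\end{equation}

A non-null column is unverified after stage $i$ only if $\tau_i\le t_0$ or it was stopped by $\zeta$. We bound the energy of each kind.

For the first kind, condition on $\bm x$ and take two columns with amplitudes bounded by a constant $R$. Their paths up to $t_0$ involve a bounded number of blocks and stages. By \eqref{eq:block} and \eqref{eq:drift}, in each such block their increments have means $(g+o_P(1))x_j$ and covariance $g\bm I+O(R^2/s)$. Coupling stage by stage shows that the two observed paths up to $t_0$ are within $o(1)$ in total variation of independent sampled Brownian paths with drifts $x_j$, stopped by the same tests. This is uniform over the pair. So the events $\{\tau_i\le t_0\}$ have probabilities $\Pb_{x_j}(\tau_i\le t_0)+o(1)$ and pairwise covariances $o(1)$. Apply Chebyshev's inequality and the law of large numbers for $\bm x$, and then let $R\to\infty$. By \eqref{eq:rules}, the energy of these columns is at most $(D(ih)+\eta+o_P(1))s$.

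For the second kind, let $|x_j|\ge a_0$. In each stage a column uses an initial segment of the blocks. By \eqref{eq:drift}, on one event of probability $1-o(1)$, the $g_b$ used by any column up to any clock time $u$ sum to at least $3u/4$. The rest of the path is a sum of $u/g$ conditionally centered Gaussian increments of variance at most $g$. On that event, $|B_u|<a_0u/2$ forces this sum to deviate by $a_0u/4$ against the sign of $x_j$. This has probability at most $e^{-a_0^2u/32}$. By \eqref{eq:rules} and Markov's inequality, the total energy of such columns over all stages is at most $\sqrt\eta\,s$, with probability at least $1-\sqrt\eta-o(1)$.

Amplitudes below $a_0$ contribute at most $(\eta+o_P(1))s$. By \eqref{eq:err}, with probability at least $1-\sqrt\eta-o(1)$,
\begin{equation}\label{eq:stage}
\|\bm x-\hat{\bm x}\|^2\le\big(D(ih)+4\sqrt\eta\big)s\quad\text{after stage }i,\qquad 0\le i\le I .
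\end{equation}

\subsection{Cost and Error}
Combine \eqref{eq:qk}, \eqref{eq:stage}, and the number of blocks used by null columns. With probability at least $1-\sqrt\eta-o(1)$, the number of reads spent on testing null columns is at most
\begin{equation}\label{eq:cost}
\Big(\frac{1+\eta}{1-3\eta}+o(1)\Big)\frac{ns}{2\Lambda}\sum_{i=1}^Ih\,\big(\nu+D((i-1)h)+4\sqrt\eta\big).
\end{equation}
Each of these reads needs one addition. All remaining work is $o_P(ns/\Lambda)$:
\begin{itemize}
\item testing and verifying the non-null columns takes $O_P(s^2\ln(n/s))$ operations;
\item verifying null columns takes $O_P(ns/(\Lambda^2\ln(n/s)))$ operations, by \eqref{eq:false};
\item computing the residuals takes $O_P(s)\cdot o(n/\Lambda)$ operations;
\item row selection and the decisions of the tests take $O_P(m+n+st_{\max})$ operations.
\end{itemize}
As $I\to\infty$ and $\eta\to0$, the coefficient of $ns/\Lambda$ in \eqref{eq:cost} tends to $\frac12\int_0^t(\nu+D(u))\,du<c$. Also, \eqref{eq:err} gives $\|\hat{\bm x}\|^2\le9s$ w.h.p. So, for large $I$ and small $\eta$, with probability at least $1-\sqrt\eta-o(1)$ the decoder does not abort and \eqref{eq:stage} holds.

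On the remaining event the squared error is at most $2\|\bm x\|^2+18s$. Since $\|\bm x\|^2/s\to1$ in $L^1$,
\[
\limsup\mathrm{NMSE}\le D(t)+24\sqrt\eta,
\]
which is less than $\epsilon$ for small $\eta$. The only requirement on $\alpha$ was \eqref{eq:m}. If $\mu$ is supported on $\{|a|\ge a_0\}$, the same $a_0$ serves for every $\eta$. This proves part (b). \hfill$\square$

\end{document}
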